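# Nonlinear Shrinkage under Non-Normality: Is the Sample Covariance Matrix Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear shrinkage is asymptotically optimal among covariance matrix estimators that keep the sample eigenvectors. For non-normal data the sample covariance matrix is not sufficient, and rotation equivariance admits many other estimators. We ask whether any of them does better. The observations are linear mixtures of i.i.d. variables with twelve moments, and dimension over sample size tends to $c\neq1$.

Suppose that the variables have a normal convolution factor, as every finite normal mixture does, and that the population eigenvectors are uniformly oriented. If $c$ exceeds an explicit constant, no rotation-equivariant function of the data improves asymptotically on nonlinear shrinkage. This holds for a class of losses containing the Generalized Frobenius and Kullback-Leibler families. It also holds for any given $c$ if the non-normal factor is bounded, symmetric, and carries a small enough share of the variance.

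By contrast, take any non-normal law and any atomless limiting spectrum. If $c$ is small enough, an equivariant estimator that knows the law has strictly smaller Frobenius risk. As $c\to0$, the ratio of the risks is asymptotically at most $2/(1+I)$, where $I$ is the Fisher information of the law.

KEY WORDS: Independent components, nonlinear shrinkage, relative entropy, rotation equivariance.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

Stein (1975, 1986) proposed that an estimator of a covariance matrix should rotate along with the data. For normal observations this principle is decisive. The sample covariance matrix is sufficient, an equivariant function of it must keep its eigenvectors, and only the eigenvalues remain to be chosen.

Large-dimensional asymptotics have shown how to choose them. Ledoit and Péché (2011) found the limiting overlaps between sample and population eigenvectors. Ledoit and Wolf (2019) turned these into optimal shrinkage formulas for twelve loss functions and two infinite families. The formulas are the same for all distributions with twelve moments, which is one of their main attractions.

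Once normality is dropped, however, sufficiency goes with it. An estimator can be rotation-equivariant and still use higher moments to find better eigenvectors. The optimality theorems exclude such competitors by definition. The same restriction is made in linear shrinkage (Ledoit and Wolf, 2004), in the spiked model (Donoho et al., 2018), and in recent refinements such as Ding et al. (2024). The question is therefore whether nonlinear shrinkage solves Stein's problem for non-normal data, or only a restricted version of it.

We show that the answer depends on the number of observations per variable. For laws with a normal component and typically oriented population eigenvectors, nonlinear shrinkage is optimal among *all* rotation-equivariant estimators when that number is small enough. The departure from normality stays fixed as the dimension grows, yet its asymptotic value to the statistician is exactly zero. When that number is large enough and the limiting spectrum has no atoms, any departure from normality can be used to reduce the Frobenius risk by a constant factor.

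Three strands of literature come closest.

- In matrix denoising with additive noise, Semerjian (2024) and Barbier et al. (2025) argue that spectral shrinkage can remain Bayes-optimal for signals that are not rotation-invariant. The latter predict a transition beyond which it fails. Their evidence comes from low-degree polynomials, statistical physics, and simulation. That picture motivates the two regimes proven here for covariance estimation.
- Bubeck and Ganguly (2018) prove an entropic central limit theorem for Gram matrices when one dimension exceeds roughly the cube of the other. We need a comparison with the Wishart law when the two dimensions are proportional.
- Independent component analysis exploits non-normality efficiently in fixed dimension (Chen and Bickel, 2006), and remains statistically possible with proportional sample sizes (Auddy and Yuan, 2023). Our improved estimator builds on these ideas and on the iteration of Hyvärinen (1999).

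Section 2 formulates the problem in finite samples. Section 3 sets out the asymptotic framework. Section 4 gives the optimality results, and Section 5 treats the opposite regime. Section 6 concludes. The proofs are in the appendices.

## 2 Analysis in Finite Samples

### 2.1 Basic Setup

Let $X$ be an $n\times p$ matrix of i.i.d. variables with law $\nu$, mean zero, and variance one. We observe
$$Y=XA,$$
where $A$ is a nonsingular $p\times p$ matrix. The population covariance matrix $\Sigma=A'A$ has eigenvalues $\tau_j$ and eigenvectors $v_j$. We put $T=\mathsf{Diag}(\tau_1,\dots,\tau_p)$. The model of Ledoit and Wolf (2019) is $A=\Sigma^{1/2}$.

The sample covariance matrix is $S=Y'Y/n=U\Lambda U'$, with eigenvalues $\lambda_i$ and eigenvectors $u_i$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the trace norm.

**Definition 2.1.** An *estimator* is a measurable function $\widehat S(Y)$ with positive definite values. It may depend on $\nu$ and $T$. It is *rotation-equivariant* if $\widehat S(YO)=O'\widehat S(Y)O$ for every orthogonal $O$.

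Nothing requires $\widehat S$ to be a function of $S$ or to commute with it.

### 2.2 Loss Functions

If $\widehat S$ has eigenvalues $d_i$ and eigenvectors $\widehat u_i$, let
$$\mathcal L(\Sigma,\widehat S)=\frac1p\sum_{i,j}(\widehat u_i'v_j)^2\,\ell(\tau_j,d_i).\tag{2.1}$$
Here $\ell\ge0$ is continuous on $(0,\infty)^2$, and $\ell(t,\cdot)$ is nonincreasing on $(0,t]$ and nondecreasing on $[t,\infty)$.

| Loss | $\ell(t,d)$ |
|---|---|
| Generalized Frobenius | $(\gamma(t)-\gamma(d))^2$ |
| Generalized Kullback-Leibler ($\gamma>0$) | $(r-\log r-1)/2$, with $r=\gamma(t)/\gamma(d)$ |
| Symmetrized Stein | $d/t+t/d-2$ |
| Weighted Frobenius | $(d-t)^2/t$ |
| Disutility | $t(1/d-1/t)^2$ |
| Quadratic | $(d/t-1)^2$ |
| Inverse Quadratic | $(t/d-1)^2$ |

Table 2.1: Losses of the form (2.1), up to normalization. The function $\gamma$ is continuous and strictly monotone.

The table covers both infinite families of Ledoit and Wolf (2019) and eleven of their twelve named losses. We leave aside the Minimum Variance loss, whose shrinkage formula is that of the Disutility loss.

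### 2.3 Random Orientations

Let $V$ and $O$ be uniformly distributed orthogonal matrices, independent of each other and of $X$. We consider two models:
$$\text{(M1)}\quad A=VT^{1/2}V',\qquad\qquad\text{(M2)}\quad A=VT^{1/2}O.$$
Model (M1) is the usual model $A=\Sigma^{1/2}$, with no preferred orientation of the population eigenvectors.

**Proposition 2.1.** *The loss of a rotation-equivariant estimator has the same distribution in (M1) and (M2).*

**Proof.** We have $VT^{1/2}O=(VT^{1/2}V')(VO)$, and (2.1) is unchanged when both arguments undergo the same rotation. ■

### 2.4 Preview of the Argument

Let $\Gamma$ be the standard normal law on $n\times p$ matrices, and let KL denote relative entropy. The central quantity is
$$\Delta_n=\mathrm{KL}\big(\text{law of }XV\,\big\|\,\Gamma\big).\tag{2.2}$$
Without the rotation $V$, it would equal $np\,\mathrm{KL}(\nu\|N(0,1))$.

In (M2), the posterior distribution of $\Sigma$ differs from its normal-theory counterpart by at most $\Delta_n$ in average relative entropy. We show that beating nonlinear shrinkage requires a difference of order $p^2$. We then give conditions under which the rotation brings $\Delta_n$ down to $o(p^2)$.

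## 3 Large-Dimensional Asymptotic Framework

### 3.1 Assumptions

**Assumption 1 (Dimension).** As $n\to\infty$, $p/n\to c\in(0,\infty)\setminus\{1\}$.

**Assumption 2 (Population Eigenvalues).** The $\tau_j$ are nonrandom and lie in a fixed interval $[\underline h,\overline h]\subset(0,\infty)$. Their empirical distribution converges weakly to a law $H$ whose support is a finite union of closed intervals.

**Assumption 3 (Data).** The law $\nu$ does not depend on $n$ and has a finite twelfth moment.

### 3.2 The Benchmark

Define $\Theta_n=p^{-1}\sum_{i,j}(u_i'v_j)^2\delta_{(\lambda_i,\tau_j)}$.

**Theorem 3.1 (Ledoit and Péché, 2011).** *Under Assumptions 1–3, almost surely $\Theta_n$ converges weakly to a probability measure $\Theta(dx,dt)=\theta(x,t)\,dH(t)\,dF(x)$ that depends only on $c$ and $H$. The limiting sample spectral distribution $F$ has compact support and no atom in $(0,\infty)$.*

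The original statement has $A=\Sigma^{1/2}$. It extends to every sequence $A$ by the polar decomposition, and to (M1) and (M2) by conditioning on $A$.

On $(0,\infty)$ the density of $F$ is $\operatorname{Im}\breve m/\pi$, where $\breve m$ is the boundary value of its Stieltjes transform. Put $w(x)=1-c-cx\breve m(x)$. Wherever the density is positive,
$$\breve m(x)=\int\frac{dH(t)}{tw(x)-x},\qquad\theta(x,t)=\frac{cxt}{|tw(x)-x|^2}.\tag{3.1}$$

For continuous $\varphi$ with values in $[\underline h,\overline h]$, the loss of $U\varphi(\Lambda)U'$ converges to $\int\ell(t,\varphi(x))\,d\Theta$. The infimum of this limit over $\varphi$ is
$$\mathcal L^*=\int\ell^*(x)\,dF(x),\qquad\ell^*(x)=\min_{d}\int\ell(t,d)\,\theta(x,t)\,dH(t).\tag{3.2}$$
This is the limiting loss of the optimal nonlinear shrinkage estimators of Ledoit and Wolf (2018, 2019), which require no knowledge of $T$ or $\nu$.

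## 4 Optimality among All Rotation-Equivariant Estimators

### 4.1 An Entropy Criterion

**Theorem 4.1.** *Suppose Assumptions 1–3 hold and $\Delta_n=o(p^2)$. For every loss (2.1) and every $\epsilon>0$,*
$$\mathbb P\big(\mathcal L(\Sigma,\widehat S)\le\mathcal L^*-\epsilon\big)\longrightarrow0\tag{4.1}$$
*for every sequence of rotation-equivariant estimators in (M1), and for every sequence of estimators in (M2).*

The probability includes the draw of $V$. Thus, for any given equivariant competitor, the orientations at which it gains a fixed amount have vanishing Haar measure.

### 4.2 Two Families of Distributions

**Assumption 4 (Normal Component).** For some $s\in(0,1)$, $\nu$ is the law of $\sqrt s\,\xi+\sqrt{1-s}\,g$. Here $g$ is standard normal, and $\xi$ is independent of $g$ with mean zero and variance one.

Every standardized finite mixture of nondegenerate normal laws has this form. The share $s$ may be arbitrarily close to one, and $\xi$ may be discrete, skewed, or polynomially tailed.

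**Theorem 4.2.** *Under Assumptions 1, 3, and 4, $\Delta_n=o(p^2)$ in each of the following cases:*

*(i)* $\displaystyle c>1+3\,(4+\mathbb E\xi^4)\,\frac{s^2}{(1-s)^2}$;

*(ii) $\xi$ is symmetric, $|\xi|\le b$, and $s\le s_0(b)\min(1,c)$, where $s_0(b)>0$ depends only on $b$.*

Case (i) covers every law satisfying Assumptions 3 and 4 once $p/n$ is large enough. Case (ii) also reaches sample sizes that exceed the dimension by any given factor.

**Corollary 4.1.** *Suppose Assumptions 1–4 and either (i) or (ii) hold. Then (4.1) holds as stated in Theorem 4.1. Moreover, for every loss (2.1),*
$$\inf_{\widehat S}\ \sup_A\ \mathbb E\,\mathcal L(A'A,\widehat S)\longrightarrow\mathcal L^*.$$
*The infimum is over all estimators, and the supremum is over all $A$ such that $A'A$ has eigenvalues $\tau_1,\dots,\tau_p$.*

**Proof.** The first claim combines the two theorems. The supremum is at least the average risk in (M2), which gives the lower bound. For the upper bound, use $U\varphi(\Lambda)U'$ with nearly optimal continuous $\varphi$. Its loss is bounded and converges along every sequence $A$. ■

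## 5 The Opposite Case: $n\gg p$

Let
$$I(\nu)=\sup\Big\{\frac{(\int\dot g\,d\nu)^2}{\int g^2\,d\nu}:\ g\in C_c^\infty(\mathbb R),\ \int g^2\,d\nu>0\Big\}$$
be the Fisher information for location, where a dot denotes the derivative. It equals one for the normal law and lies in $(1,\infty]$ otherwise. Let $\mathcal L_F^*$ be (3.2) for the Frobenius loss $\ell(t,d)=(t-d)^2$.

**Theorem 5.1.** *Suppose Assumptions 1–3 hold, $\nu$ is not normal, and $H$ has no atoms. Fix $\kappa>2/(1+I(\nu))$. There is $c_0=c_0(\nu,H,\underline h,\overline h,\kappa)>0$ such that, for $c<c_0$, we have $\mathcal L_F^*>0$ and some sequence of rotation-equivariant estimators satisfies*
$$\limsup_{n\to\infty}\ \sup_A\ \frac1p\,\mathbb E\,|\widehat S-A'A|^2\le\kappa\,\mathcal L_F^*.$$
*The supremum is as in Corollary 4.1.*

Consequently, both regimes occur for every non-normal law satisfying Assumptions 3 and 4 and every atomless $H$. In (M1) with Frobenius loss, nonlinear shrinkage is optimal among equivariant estimators for large $c$ and strictly suboptimal for small $c$.

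**Remark 5.1.** The estimator in Theorem 5.1 uses $\nu$ and starts with an exhaustive search. We do not claim that it can be computed in polynomial time.

## 6 Conclusion

Under Assumptions 1–3, this paper has

- reduced the optimality of nonlinear shrinkage among all equivariant estimators, for uniformly oriented populations, to the condition $\Delta_n=o(p^2)$;
- verified that condition for laws with a normal component, in the two ranges of Theorem 4.2;
- shown that Frobenius optimality fails for every non-normal law when the limiting spectrum is atomless and $p/n$ is small.

We have not located the boundary between the two regimes, and we make no claim that the constants are sharp. Optimality also remains open for laws without a normal component, such as Student's $t$, and at each fixed orientation of the population eigenvectors.

## A Proof of Theorem 4.1

### A.1 Standard Tools

We use the entropy inequality
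$$\mathbb E_\pi f\le\mathrm{KL}(\pi\|\bar\pi)+\log\mathbb E_{\bar\pi}e^f.\tag{A.1}$$

With the Frobenius metric, $SO(m)$ has Ricci curvature $\mathsf R=(m-2)/4$. A product of such groups, each of size at least $m\ge3$, therefore satisfies a logarithmic Sobolev inequality with constant $1/\mathsf R$; see Anderson et al. (2010, Section 4.4 and Appendix F). For an $L$-Lipschitz function $f$, under Haar measure,
$$\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2L^2/(2\mathsf R)},\qquad\mathbb E\exp\frac{\mathsf R(f-\mathbb Ef)^2}{4L^2}\le\sqrt2.\tag{A.2}$$
By Bobkov and Götze (1999), the same inequality implies, for smooth $f$,
$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{|\nabla f|^2/\mathsf R}.\tag{A.3}$$

### A.2 Approximate Invariance of the Posterior

By Proposition 2.1 it suffices to work in (M2). Fix $x_0$ to the right of the support of $F$. For $\eta=x_0/K$, split $[0,x_0]$ into $J_1=[0,\eta]$ and $J_l=((l-1)\eta,l\eta]$, $2\le l\le K$.

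For continuous $\gamma$, let $m_\gamma(x)=\int\gamma(t)\theta(x,t)\,dH(t)$. Let $\bar m_\gamma$ equal the $F$-average of $m_\gamma$ on each $J_l$ of positive measure, and zero elsewhere. Since continuous functions are dense in $L^1(F)$, we have $\bar m_\gamma\to m_\gamma$ in $L^1(F)$ as $\eta\to0$.

**Lemma A.1.** *Under the hypotheses of Theorem 4.1, for any symmetric matrices $D=D_n(Y)$ with $\|D\|\le1$,*
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \mathbb E\Big|\frac1p\mathsf{Tr}\big[D\{\gamma(\Sigma)-\bar m_\gamma(S)\}\big]\Big|=0.$$

**Proof.** Choose $U$ as a measurable function of $Y$ and put $B=OU$, so that $U'\Sigma U=B'TB$. Let $\pi$ be the conditional law of $B$ given $Y$. For normal data this law would be
$$\pi_0(dB)\propto e^{\mathcal H(B)}dB,\qquad\mathcal H(B)=-\frac n2\mathsf{Tr}[\Lambda B'T^{-1}B].$$
The pair $(O,Y)$ is a function of $(O,XV)$. The chain rule for relative entropy therefore gives $\mathbb E\,\mathrm{KL}(\pi\|\pi_0)\le\Delta_n$.

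Fix $\delta>0$. Call the block $I_l=\{i:\lambda_i\in J_l\}$ *large* if it has at least $\delta\eta p$ elements. Let $R$ be uniform on the product of the special orthogonal groups of the large blocks, acting as the identity on the other indices. Let $\bar\pi$ be the law of $BR$ when $B\sim\pi$.

The density of $\bar\pi$ is the average of that of $\pi$ over this group. Hence
$$\mathrm{KL}(\pi\|\bar\pi)=\mathrm{KL}(\pi\|dB)-\mathrm{KL}(\bar\pi\|dB)=\mathrm{KL}(\pi\|\pi_0)-\mathrm{KL}(\bar\pi\|\pi_0)+\mathbb E_\pi\mathcal H-\mathbb E_{\bar\pi}\mathcal H.$$
Averaging $R\Lambda R'$ replaces the eigenvalues in each large block by their mean $\bar\lambda_l$. It follows that
$$\mathbb E\,\mathrm{KL}(\pi\|\bar\pi)\le\Delta_n+\frac n2\,\mathbb E\sum_{l}\Big|\sum_{i\in I_l}(\lambda_i-\bar\lambda_l)\,u_i'\Sigma^{-1}u_i\Big|.$$

After division by $p$, each inner sum is bounded. By Theorem 3.1 it converges to $\int_{J_l}(x-\bar x_l)m_{1/t}\,dF$, where $\bar x_l$ is the $F$-mean of $J_l$; the limit is zero if $F(J_l)=0$. Subtracting $\bar m_{1/t}$ from $m_{1/t}$ does not change this integral. Thus
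$$\limsup_n\frac{\mathbb E\,\mathrm{KL}(\pi\|\bar\pi)}{p^2}\le\frac{\eta\,r(\eta)}{2c},\qquad r(\eta)=\int|m_{1/t}-\bar m_{1/t}|\,dF\to0.\tag{A.4}$$

Put $Z=B'\gamma(T)B$, $\bar Z=\mathbb E_R[R'ZR]$, and
$$f(B)=p^{-1}\mathsf{Tr}[U'DU(Z-\bar Z)].$$
For fixed $B$, the map $R\mapsto f(BR)$ has mean zero and Lipschitz constant at most $C/\sqrt p$. By (A.1) and (A.2),
$$\mathbb E_\pi f^2\le\frac{C\{\mathrm{KL}(\pi\|\bar\pi)+1\}}{\delta\eta p^2}.$$
Together with (A.4), this gives $\limsup_n\mathbb Ef^2\le Cr(\eta)/\delta$.

The matrix $\bar Z$ is block diagonal. On each large block it is a multiple of the identity, the multiple being the average of $u_i'\gamma(\Sigma)u_i$. The remaining indices number at most $\delta x_0p+o(p)$. Therefore
$$\frac1p\|\bar Z-\bar m_\gamma(\Lambda)\|_1\le\sum_l\Big|\int_{J_l\times\mathbb R}\{\gamma(t)-\bar m_\gamma(x)\}\,d\Theta_n\Big|+C\delta+o(1).$$
The sum tends to zero by Theorem 3.1. The upper limit in the lemma is thus at most $C\sqrt{r(\eta)/\delta}+C\delta$. Let $\eta\to0$ and then $\delta\to0$. ■

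### A.3 The Lower Bound

Moving the eigenvalues of $\widehat S$ to the nearest point of $[\underline h,\overline h]$ cannot increase the loss, so assume they lie there. Fix $\epsilon>0$. Choose a polynomial $\sum_k\gamma_k(t)\beta_k(d)$ within $\epsilon$ of $\ell$ on $[\underline h,\overline h]^2$. Then
$$\mathcal L(\Sigma,\widehat S)\ge\frac1p\sum_k\mathsf{Tr}[\beta_k(\widehat S)\gamma_k(\Sigma)]-\epsilon.$$
By Lemma A.1, for small $\eta$ and large $n$, the normalized sum is within $\epsilon$ in $L^1$ of
$$\frac1p\sum_{i,j}(u_i'\widehat u_j)^2\sum_k\bar m_{\gamma_k}(\lambda_i)\beta_k(d_j).\tag{A.5}$$

If $\lambda_i\in J_l$ and $F(J_l)>0$, the sum over $k$ is at least $F(J_l)^{-1}\int_{J_l}\ell^*dF-\epsilon$, whatever the value of $d_j$. Only $o(p)$ eigenvalues lie outside such intervals. Since $\sum_j(u_i'\widehat u_j)^2=1$, expression (A.5) is at least $\mathcal L^*-\epsilon-o(1)$.

Hence $\limsup_n\mathbb E(\mathcal L^*-\mathcal L)_+\le3\epsilon$. As $\epsilon$ is arbitrary, (4.1) follows. ■

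## B Proof of Theorem 4.2

### B.1 Case (i)

We replace the columns one at a time, as in Lindeberg's method. Each replacement is controlled by a second-moment calculation of the kind used for spiked models (Perry et al., 2018).

**Step 1: Hybrids.** Put $\sigma=\sqrt{1-s}$ and $a=\sqrt s/\sigma$. Let $\Xi_j$ be an $n\times p$ matrix with independent entries, distributed as $\xi$ in the first $j$ columns and standard normal in the others. Let $P_j$ be the law of $\sqrt s\,\Xi_jV+\sigma G$, where $G\sim\Gamma$ is independent. Then $P_0=\Gamma$ and $P_p$ is the law of $XV$.

Write $\Phi=\log(dP_j/d\Gamma)$. Since $\mathrm{KL}(P_{j-1}\|P_j)\ge0$,
$$\mathrm{KL}(P_j\|\Gamma)-\mathrm{KL}(P_{j-1}\|\Gamma)\le\mathbb E_{P_j}\Phi-\mathbb E_{P_{j-1}}\Phi.\tag{B.1}$$
It suffices to show that the right side is $o(p)$ uniformly in $j$.

**Step 2: Regularity of $\Phi$.** The function $\Phi$ is invariant under right multiplication by orthogonal matrices. With $M=\sqrt s\,\Xi_jV$, the formula for a normal convolution gives $\Phi(y)=\Psi(y)-a^2|y|^2/2$, where $\Psi$ is convex and
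$$\nabla\Psi(y)=\sigma^{-2}\,\mathbb E[M\mid M+\sigma G=y].$$
Conditioning reweights the law of $M$ by a decreasing function of $|y-M|^2$. The conditional mean of $|y-M|^2$ is therefore at most its unconditional mean $|y|^2+snp$. Consequently,
$$|\nabla\Psi(y)|+|\nabla\Phi(y)|\le C(|y|+p).\tag{B.2}$$

Let $\Xi_-$ be $\Xi_j$ with column $j$ set to zero, and put $Z=\sqrt s\,\Xi_-+\sigma G$. Its entries are independent with bounded twelfth moments, so $\max_{ik}Z_{ik}^2$ has $L^6$ norm $O(p^{1/3})$. The one-sided Efron-Stein inequality and convexity give
$$\operatorname{Var}\Psi(Z)\le\mathbb E\Big[|\nabla\Psi(Z)|^2\big(1+\max_{ik}Z_{ik}^2\big)\Big]=O(p^{7/3}).$$
Since $\operatorname{Var}|Z|^2=O(p^2)$, we obtain
$$\operatorname{Var}\Phi(Z)=O(p^{7/3}).\tag{B.3}$$

**Step 3: Hiding the column.** Each expectation in (B.1) equals $\mathbb E\Phi(Z+\sqrt s\,\zeta e_j')$. Here $e_j$ is the $j$th coordinate vector, and $\zeta\in\mathbb R^n$ has i.i.d. entries, distributed as $\xi$ in one case and standard normal in the other.

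The kernel of $\Xi_-$ contains $e_j$ and has dimension at least $p-n$. Orthogonal transformations of this kernel preserve $\Xi_-$, the law of $G$, and $\Phi$. We may therefore replace $e_j$ by a vector $q$ that, given $\Xi_-$, is uniform on the unit sphere of the kernel.

Let $\mu=\mathbb E\xi^4+3$ and $\mathcal E=\{\sum_i\zeta_i^4\le\mu n\}$. Under either law of $\zeta$, Chebyshev's inequality gives $\mathbb P(\mathcal E^c)=O(1/n)$. By (B.2),
$$\big|\mathbb E[\Phi(Z+\sqrt s\,\zeta q')-\Phi(Z)\mid\zeta]\big|\le C(p+|\zeta|)|\zeta|,$$
and this bound has $L^6$ norm $O(p^{3/2})$. By Hölder's inequality, conditioning $\zeta$ on $\mathcal E$ changes each expectation by $O(p^{2/3})$.

For the two conditioned laws of $\zeta$, define the likelihood ratios
$$L_k=\mathbb E_{\zeta,q}\exp\big(a\zeta'Gq-a^2|\zeta|^2/2\big),\qquad k=1,2.$$
Both have mean one. The right side of (B.1) is therefore
$$\mathbb E\big[\{\Phi(Z)-\mathbb E\Phi(Z)\}(L_1-L_2)\big]+O(p^{2/3}).\tag{B.4}$$

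**Step 4: The second moment.** Condition on $\Xi_-$. Integrating over $G$ gives $\mathbb E L_kL_l=\mathbb E\,\Omega(W)$, where
$$W=\zeta'\tilde\zeta/\sqrt n,\qquad\Omega(u)=\mathbb E\cosh\big(a^2\sqrt n\,u\,q'\tilde q\big).$$
Here $\tilde q$ is an independent copy of $q$, and $\zeta,\tilde\zeta$ are independent with the $k$th and $l$th conditioned laws.

The even moments of $q'\tilde q$ are at most those of $N(0,1/(p-n))$. Comparing Taylor coefficients, for $u\ge0$,
$$0\le\dot\Omega(u)\le\beta u\,e^{\beta u^2/2},\qquad\beta=a^4n/(p-n).$$

The Berry-Esseen theorem puts $W$ within $O(n^{-1/2})$ of a standard normal $g$ in Kolmogorov distance. For its tails, the elementary inequality $e^{z-z^2/2}\le1+z+z^2/2$ shows that, before conditioning,
$$\mathbb E\exp\Big(t\sum_i\zeta_i\tilde\zeta_i-\frac{t^2}2\sum_i\zeta_i^2\tilde\zeta_i^2\Big)\le e^{nt^2/2}.$$
When both vectors lie in $\mathcal E$, we have $\sum_i\zeta_i^2\tilde\zeta_i^2\le\mu n$. Thus $\mathbb P(|W|>u)\le3e^{-u^2/(2\mu+2)}$ for large $n$. The same bound holds for $g$.

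Condition (i) allows us to choose $\vartheta<1/3$ with $\lim\beta<\vartheta/(\mu+1)$. A geometric mean of the two bounds on the difference of the tails gives
$$|\mathbb E\Omega(W)-\mathbb E\Omega(g)|\le Cn^{-(1-\vartheta)/2}\int_0^\infty u\exp\Big(\frac{\beta u^2}2-\frac{\vartheta u^2}{2\mu+2}\Big)du=O(n^{-(1-\vartheta)/2}).$$
The common term $\mathbb E\Omega(g)$ cancels in $\mathbb E(L_1-L_2)^2$, which is therefore $O(n^{-(1-\vartheta)/2})$, uniformly in $\Xi_-$.

By (B.3) and the Cauchy-Schwarz inequality, (B.4) is
$$O(p^{7/6-(1-\vartheta)/4})+O(p^{2/3})=o(p).$$
Summing over $j$ completes the proof. ■

### B.2 Case (ii)

When $n>p$ there is no large kernel in which to hide a column. We bound the chi-square divergence instead, using second-order concentration in the manner of Götze and Sambale (2020).

Let $\omega$ be the log density of $\nu$ relative to $N(0,1)$. For a standard normal vector $y\in\mathbb R^p$, define
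$$\rho(O)=\mathbb E\exp\Big(\sum_i\omega(y_i)+\sum_i\omega((Oy)_i)\Big),\qquad f=\log\rho.$$
Let $Q_m$ be the density of the first $m$ rows of $XV$ relative to the standard normal law. Squaring the average over $V$ gives
$$\mathbb E_\Gamma Q_m^2=\mathbb E\rho(O)^m,\qquad\text{and hence}\qquad\Delta_n\le\log\mathbb Ee^{nf(O)}.\tag{B.5}$$
Since $\nu$ is symmetric, we may take $O$ uniform on $SO(p)$. We choose $s_0(b)$ small enough that Steps 1 and 2 apply both to $s$ and to $2s$.

**Step 1: The Hessian of $f$.** The function $\omega$ is even, and
$$\ddot\omega(x)=-\frac s{1-s}+\frac s{(1-s)^2}\operatorname{Var}\big(\xi\mid\sqrt s\,\xi+\sqrt{1-s}\,g=x\big).$$
Thus $|\ddot\omega|\le\varepsilon:=sb^2/(1-s)^2$. Assume $\varepsilon\le1/4$.

Let $\langle\cdot\rangle$ denote expectation under the normalized integrand defining $\rho(O)$, and put $z=Oy$. This measure is symmetric, and its potential has Hessian at least $(1-2\varepsilon)\mathbb I\succeq\mathbb I/2$. By the Brascamp-Lieb inequality, it satisfies a Poincaré inequality with constant 2.

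Both $z$ and $\dot\omega(z)$, taken entrywise, have mean zero. So for every antisymmetric matrix $K$,
$$\langle|Kz|^2\rangle\le2|K|^2,\qquad\langle|K\dot\omega(z)|^2\rangle\le2\varepsilon^2|K|^2.$$
Along the geodesic $e^{tK}O$, the second derivative of $f$ at zero is
$$\Big\langle\sum_i\ddot\omega(z_i)(Kz)_i^2\Big\rangle-\big\langle(K\dot\omega(z))'Kz\big\rangle+\operatorname{Var}\big(\dot\omega(z)'Kz\big).$$
The first two terms are each at most $2\varepsilon|K|^2$ in absolute value. The Poincaré inequality bounds the third by $16\varepsilon^2|K|^2$. Hence
$$\|\operatorname{Hess}f\|\le8\varepsilon,\qquad|\nabla f|\le C\sqrt p.\tag{B.6}$$
The second bound holds because $f$ has a critical point and $SO(p)$ has diameter at most $\pi\sqrt p$.

**Step 2: Fixed moments of $\rho$ are bounded.** Expand the radial function $Q_1$ in the Laguerre polynomials $L_k^{(p/2-1)}(|y|^2/2)$. Their squared norms are
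$$\frac{(p/2)(p/2+1)\cdots(p/2+k-1)}{k!}\ge\max\Big\{1,\frac{(p/2)^k}{k!}\Big\}.$$
Let $a_k$ be their expectations under $\nu^{\otimes p}$. The Laguerre generating function factorizes over coordinates. The Hermite moment of order $2k$ of $\nu$ is $s^k$ times that of $\xi$. Together these facts give
$$\sum_ka_kz^k=\mathcal B(sz)^p,\qquad\mathcal B(z)=(1-z)^{-1/2}\,\mathbb E\exp\Big(-\frac{z\xi^2}{2(1-z)}\Big).$$

On $|z|\le1/2$, the function $\mathcal B$ is analytic and bounded in terms of $b$, with $\mathcal B(0)=1$ and $\dot{\mathcal B}(0)=0$. For small $s$ we therefore have $|\mathcal B(sz)|\le e^{|z|^2/16}$ on $|z|\le2$.

Apply Cauchy's estimate with radius $\sqrt{8k/p}$ if $1\le k\le p/2$, and with radius 2 if $k>p/2$. In both cases $a_k^2$, divided by the squared norm, is at most $(e/4)^k$. Parseval's identity gives $\mathbb E\rho\le4$.

In particular $\mathbb Ef\le\log4$. By (A.2) and (B.6), $\mathbb E\rho^m$ is bounded in $p$ for every fixed $m$.

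**Step 3: The variance of $f$ vanishes.** The density $Q_m$ for the share $s$ is obtained from that for $2s$ by the Ornstein-Uhlenbeck operator with correlation $2^{-1/2}$. This operator is a contraction from $L^2$ to $L^3$ (Nelson, 1973). By Step 2, $Q_m^2$ is uniformly integrable for fixed $m$.

By rotation invariance, $Q_m$ is the likelihood ratio of the $m\times m$ Gram matrix of the rows. That matrix is a sum of $p$ i.i.d. terms with finite nonsingular covariance, and it has a density for $p\ge m$. Prokhorov's theorem then gives convergence in total variation in the central limit theorem; see Bally and Caramellino (2016). This applies under both $\nu$ and the normal law.

The two limits have independent entries on and above the diagonal. Off the diagonal, both have variance one. On the diagonal, the variances are $\int x^4d\nu-1$ and 2. Hence $Q_m$ converges in distribution under $\Gamma$ to a product of $m$ i.i.d. likelihood ratios.

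Uniform integrability gives $\mathbb E\rho^m\to\rho_0^m$ for a constant $\rho_0\ge1$. Taking $m=1,2$ shows that $\rho\to\rho_0$ in probability. Since $f-\mathbb Ef$ is uniformly sub-Gaussian by (A.2), it follows that $\operatorname{Var}f\to0$.

**Step 4: The $n$th moment.** Let $\mathsf L$ be the Laplacian on $SO(p)$. Bochner's identity and (B.6) give
$$\mathbb E(\mathsf Lf)^2=\mathbb E|\operatorname{Hess}f|^2+\mathsf R\,\mathbb E|\nabla f|^2=O(p^2).$$
Integration by parts and Step 3 now yield
$$\mathbb E|\nabla f|^2=-\mathbb E[(f-\mathbb Ef)\mathsf Lf]=o(p).$$

The function $\phi=|\nabla f|$ is $8\varepsilon$-Lipschitz. By (A.3),
$$\log\mathbb Ee^{nf}\le n\log4+\frac{2n^2(\mathbb E\phi)^2}{\mathsf R}+\log\mathbb E\exp\frac{2n^2(\phi-\mathbb E\phi)^2}{\mathsf R}.$$
The second term is $o(p^2)$. By (A.2), the third is at most $\log\sqrt2$ provided $8\varepsilon n\le\mathsf R/\sqrt8$. This holds for large $n$ when $\varepsilon\le c/100$, which (ii) ensures after decreasing $s_0(b)$. By (B.5), $\Delta_n=o(p^2)$. ■

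## C Proof of Theorem 5.1

In this appendix, constants $C$ do not depend on $c$, $n$, or $A$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $A$. The vector $x$ has i.i.d. coordinates with law $\nu$.

### C.1 The Benchmark for Small $c$

**Lemma C.1.** *If $H$ has no atoms, then $\mathcal L_F^*=c\,(\int t\,dH)^2+o(c)$ as $c\to0$.*

**Proof.** For normal data, $\mathbb E|S-\Sigma|^2=\{(\mathsf{Tr}\,\Sigma)^2+\mathsf{Tr}\,\Sigma^2\}/n$, and all moments of $\|S\|$ are bounded. Since $\Theta$ does not depend on $\nu$,
$$c\Big(\int t\,dH\Big)^2=\int(\lambda-t)^2d\Theta=\mathcal L_F^*+\int(\lambda-d(\lambda))^2dF,$$
where $d(\lambda)=\int t\,\theta(\lambda,t)\,dH(t)$.

At a point of positive density, put $w=w(\lambda)$ and $z=\lambda/w$. Equation (3.1) gives
$$1-w=c\int\frac{t}{t-z}\,dH(t).$$
Dividing by $w$ and taking imaginary parts gives $c\int t^2|t-z|^{-2}dH=1$, and thus $d(\lambda)=\lambda/|w|^2$. By the Cauchy-Schwarz inequality, for every $\eta>0$,
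$$|1-w|\le\sqrt{c\,H\{t:|t-z|\le\eta\}}+c\overline h/\eta.$$
As $H$ has no atoms, $|1-w|=o(\sqrt c)$ uniformly. Therefore $|\lambda-d(\lambda)|=o(\sqrt c)$ uniformly. ■

### C.2 A Pilot Estimator

**Lemma C.2.** *For every $r_0>0$ there are $\eta>0$ and finitely many bounded Lipschitz functions $g_a$ with the following property. In any dimension, a unit vector $m$ satisfying*
$$\max_a|\mathbb Eg_a(x'm)-\mathbb Eg_a(x_1)|\le\eta$$
*lies within $r_0$ of some $e_i$, or of some $\pm e_i$ if $\nu$ is symmetric.*

**Proof.** Suppose not. Using a countable convergence-determining family, we obtain unit vectors that violate the conclusion while $x'm$ converges in law to $\nu$. Sort their coordinates by decreasing absolute value, and pass to a coordinatewise limit $(a_i)_{i\ge1}$.

Lindeberg's theorem shows that $\nu$ is the law of $a_0g+\sum_{i\ge1}a_ix_i$, where $g$ is an independent standard normal and $\sum_{i\ge0}a_i^2=1$. If $|a_1|<1$, substitute this identity into itself repeatedly. The largest non-normal coefficient tends to zero, so Lindeberg's theorem forces $\nu$ to be normal. Thus $|a_1|=1$, and $a_1=-1$ forces symmetry. This is a contradiction. ■

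Put $K=\lceil\log_2(1/c)\rceil$. Split the rows into $K+1$ blocks of size $\lfloor c^{1/4}n\rfloor$ and a last block of size $n_*$. Note that $\lim_n n_*/n\to1$ as $c\to0$.

When discussing a block of size $k$, we use $X,Y,S$ for that block and put $D=X'X/k-\mathbb I$ and $\varepsilon^2=\lim p/k$. Thus $\varepsilon=c^{3/8}$ for the small blocks and $\varepsilon\le2\sqrt c$ for the last. By Bai and Yin (1993), the extreme eigenvalues of $X'X/k$ tend to $(1\pm\varepsilon)^2$. So $\|D\|\le C\varepsilon$ with high probability.

Fix a small $r_0\le1/10$, specified below. On the first block, choose measurably vectors $b_1,\dots,b_p$ such that:

- $b_i'Sb_i=1$, and $|b_i'Sb_j|\le1/2$ for $i\ne j$;
- the sample mean of each $g_a(Yb_i)$ is within $\eta/2$ of $\mathbb Eg_a(x_1)$.

If this or a later operation is impossible, the estimator returns $\overline h\mathbb I$.

By symmetrization, contraction, and the bounded-differences inequality, with high probability the sample means of $g_a(x'm)$ are within $O(\varepsilon)$ of their expectations, uniformly over $|m|\le2$. For small $c$, the rescaled columns of $A^{-1}$ therefore satisfy the constraints.

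By Lemma C.2, for any solution the directions of the $Ab_i$ lie within $r_0$ of distinct signed coordinate vectors. The final estimator will not depend on their order, nor on their signs when $\nu$ is symmetric. We may thus suppose that the $i$th direction is within $r_0$ of $e_i$.

### C.3 Refinement

Choose $I_0\in(1,I(\nu))$ with $2/(1+I_0)<\kappa$. There is a smooth function $\psi$, with bounded first and second derivatives, such that
$$\mathbb E\psi(x_1)=\mathbb Ex_1\psi(x_1)=0,\qquad\mathbb E\dot\psi(x_1)=1,\qquad v:=\mathbb E\psi(x_1)^2\le\frac1{I_0-1}.$$
To construct it, take $g\in C_c^\infty$ with $(\mathbb E\dot g)^2\ge I_0\mathbb Eg^2>0$. Put $\alpha=\mathbb Ex_1g(x_1)$ and $\psi_0(t)=g(t)-\mathbb Eg-\alpha t$. Then
$$(\alpha+\mathbb E\dot\psi_0)^2\ge I_0(\alpha^2+\mathbb E\psi_0^2).$$
This implies $\mathbb E\dot\psi_0\ne0$ and, by Cauchy-Schwarz, $(\mathbb E\dot\psi_0)^2\ge(I_0-1)\mathbb E\psi_0^2$. Rescale $\psi_0$, and take its odd part if $\nu$ is symmetric.

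On each subsequent block, rescale every $b_i$ so that $b_i'Sb_i=1$, and then update it to
$$b_i^+=b_i-(Y'Y)^{-1}Y'\psi(Yb_i).$$

**Lemma C.3.** *Let $c$ be small. Suppose the direction of every $Ab_i$ is within $r\le1$ of $e_i$ before a block is used. Put $N=X'\psi(X)/k$. With high probability, for all $i$,*
$$Ab_i^+=e_i-Ne_i+R_i,\qquad|Ne_i|\le C\varepsilon,\qquad|R_i|\le C(r^2+\varepsilon^2).$$

**Proof.** Condition on the earlier blocks. With $m=Ab_i$, the update is
$$m^+=m-(\mathbb I+D)^{-1}u(m),\qquad u(m)=X'\psi(Xm)/k.$$
A sixth-moment bound on sample variances and a union bound show that rescaling gives $|m|=1+o(1)$ for all $i$, with high probability. Also, $u$ is $C$-Lipschitz when $\|D\|\le1/2$. Up to an error $o(1)$, we may therefore treat $m$ as a fixed unit vector.

Put $d=m-e_i$, so that $|d|\le r$ and $d_i=-|d|^2/2$. Taylor's formula gives
$$\mathbb Eu(m)=\mathbb E[xx'\dot\psi(x_i)]\,d+O(r^2)=d+O(r^2).$$
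For the first equality, use $|\mathbb E[xh(x)]|^2\le\mathbb Eh(x)^2$ and $\mathbb E(x'd)^4\le Cr^4$. For the second, note that the matrix equals the identity except in entry $(i,i)$.

For the fluctuations, we use the Fuk-Nagaev inequality of Einmahl and Li (2008). For independent centered vectors $z_l$ with $\varsigma^2=\sup_{|q|=1}\sum_l\mathbb E(q'z_l)^2$, it states that
$$\mathbb P\Big(\Big|\sum_lz_l\Big|\ge2\,\mathbb E\Big|\sum_lz_l\Big|+t\Big)\le e^{-t^2/(3\varsigma^2)}+Ct^{-6}\sum_l\mathbb E|z_l|^6.$$
Apply it to $k$ centered copies of $xh(x)$, where $h$ has $L^{12}$ norm one. The expected norm of the sum is at most $C\sqrt{kp}$, while $\varsigma^2\le Ck$ and $\mathbb E|z_l|^6\le Cp^3$. With $t=\sqrt{kp}$, the sample mean is within $C\varepsilon$ of its expectation, except with probability $O(p^{-2})$.

Now take $h=\psi(x_i)$ and $h=\psi(x'm)-\psi(x_i)$, whose $L^{12}$ norms are at most $C$ and $Cr$. A union bound gives, for all $i$,
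$$|Ne_i|\le C\varepsilon,\qquad u(m)=d+Ne_i+O(r^2+r\varepsilon).$$
Multiplication by $(\mathbb I+D)^{-1}$ adds an error $O(r\varepsilon+\varepsilon^2)$. ■

Each update thus replaces the bound $r$ on the directions by $C_1(r^2+\varepsilon)$. Take $r_0\le1/(4C_1)$ and $c$ small. After the $K$ small blocks, $r\le Cc^{3/8}$. After the last block, the matrix $B$ with columns $b_i^+$ satisfies, with high probability,
$$AB=\mathbb I-N+R,\qquad|N|^2\le Cpc,\qquad|R|^2\le Cpc^{3/2}.\tag{C.1}$$

### C.4 The Estimator

From now on, $S,D,N$ refer to the last block. Put $\beta=2v/(1+2v)$, so that $\beta\le2/(1+I_0)<\kappa$. Let $\Pi$ be the Frobenius projection onto $\{\underline h\mathbb I\preceq M\preceq\overline h\mathbb I\}$, and define
$$\widetilde S=\Pi\big[(2-\beta)S-(1-\beta)SBB'S\big].$$

By (C.1), $SB=A'(\mathbb I+E+R_1)$ with $E=D-N$ and $|R_1|^2\le Cpc^{3/2}$. The argument of $\Pi$ equals
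$$\Sigma+A'GA-(1-\beta)A'\big[EE'+(\mathbb I+E)R_1'+R_1(\mathbb I+E)'+R_1R_1'\big]A,$$
where $G=\beta D+(1-\beta)(N+N')$.

The Bai-Yin theorem, applied to $X$ and $\psi(X)$, gives $\|E\|\le C$ with high probability. The projection $\Pi$ fixes $\Sigma$, is nonexpansive, and satisfies
$$|\Pi(M+L)-\Pi(M)|^2\le\mathsf{Tr}\big[\{\Pi(M+L)-\Pi(M)\}L\big]\le\overline h\,\|L\|_1.$$
Use this last bound for the term containing $R_1R_1'$, and nonexpansiveness for the others. With high probability,
$$|\widetilde S-\Sigma|\le|A'GA|+C|DD'|+C|NN'|+C\sqrt p\,c^{3/4}.\tag{C.2}$$

Here $|DD'|^2\le Cpc^2$. Next, $N$ is an average of independent centered copies of $M=x\psi(x)'$. Only pairings and fourfold coincidences contribute to $\mathbb E\mathsf{Tr}(NN')^2$. Two of the pairings are $O(p^3)$, because $\mathbb EMM'$ and $\mathbb EM'M$ have operator norm $O(p)$. The third is $\mathbb E(x'\tilde x)^2(\psi(x)'\psi(\tilde x))^2=O(p^2)$, where $\tilde x$ is an independent copy of $x$. A fourfold coincidence is $O(p^4)$. Hence
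$$\mathbb E|NN'|^2\le C(p^3/n_*^2+p^4/n_*^3)\le Cpc^2.$$

The entries of $G$ on and above the diagonal are centered and uncorrelated. The diagonal variances are $O(1/n_*)$. The other variances equal
$$\frac{\beta^2+2v(1-\beta)^2}{n_*}=\frac\beta{n_*}.$$
It follows that $\mathbb E|A'GA|^2=\{\beta(\mathsf{Tr}\,\Sigma)^2+O(p)\}/n_*$.

The normalized loss of $\widetilde S$ is bounded, so events of vanishing probability do not affect its limiting risk. From (C.2),
$$\limsup_n\ \sup_A\ \frac1p\mathbb E|\widetilde S-\Sigma|^2\le\beta c\Big(\int t\,dH\Big)^2+o(c)\qquad(c\to0).$$
By Lemma C.1, this is at most $\kappa\mathcal L_F^*$ for small $c$.

Finally, put $\widehat S(Y)=\int O\,\widetilde S(YO)\,O'\,dO$. This estimator is rotation-equivariant. By convexity, its risk at $A$ is at most the average risk of $\widetilde S$ at the matrices $AO$, so it satisfies the same bound. ■
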